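# A Short Proof of Finite-Time Convergence Rates for Decentralized Markovian Stochastic Approximation

Claude

*Autonomous unpublished manuscript*

## Abstract

Decentralized stochastic approximation with Markovian data underlies many multi-agent learning methods, but its analysis must handle a nonsmooth norm, dependent samples and disagreement between agents. Wang and Zheng used a generalized Moreau envelope to obtain a near-optimal rate for decentralized local Markovian stochastic approximation (DLMSA). In this paper, we prove their main theorem from a variance computation, geometric series and the triangle inequality. We freeze the average iterate over blocks whose length is of the order of the inverse step size, so that each block acts as one damped fixed-point step. The proof also weakens the step-size condition, removes the logarithmic factors from the noise term, and bounds the last iterate. Finally, the argument covers the compressed variant (C-DLMSA), provided that its consensus step size may depend on the norm. We show that this proviso is necessary.

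## 1 Introduction

Stochastic approximation (SA) computes a fixed point from noisy evaluations of an operator [Robbins and Monro, 1951]. In reinforcement learning, the evaluations come from a Markov chain, and the operator often contracts only in a nonsmooth norm such as $\ell_\infty$. When the data are spread over a network of $n$ agents, the goal is to solve

$$\mathcal H(x)=x,\qquad \mathcal H=\frac1n\sum_{i=1}^n\mathcal H_i,\qquad \mathcal H_i(x)=\mathbb E_{\xi\sim\mu_i}[\mathcal H_i(x,\xi)].\tag{1}$$

Here $x\in\mathbb R^d$, and agent $i$ observes a Markov chain with stationary law $\mu_i$.

[Wang and Zheng, 2024] introduced DLMSA for this problem. Their main theorem (their Theorem 1) gives the rate $\widetilde{\mathcal O}(1/T)$, with the network and the communication interval entering only a higher-order term. Existing analyses in arbitrary norms use one device for the norm and another for Markovian dependence (Table 1). This raises a question:

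*Can a single elementary step replace both devices?*

| Analysis | Setting | Arbitrary norm | Markovian noise |
|---|---|---|---|
| [Chen et al., 2021] | Single agent | Moreau envelope | Delay by the mixing time |
| [Qian et al., 2024] | Single agent | Moreau envelope | Shrinking blocks |
| [Chandak, 2026] | Single agent | Averaged noise, auxiliary iterates | Not covered |
| [Wang and Zheng, 2024] | Decentralized | Moreau envelope | Mixing-time bounds |
| This paper | Decentralized | Freezing over long blocks | The same step |

Table 1: Tools used to analyze contractive SA.

### 1.1 Contributions

**A Short Proof.** We answer the question affirmatively. The proof in Appendix A consists of three short lemmas and uses no result from the SA literature. It needs no smooth Lyapunov function, auxiliary iteration, delayed iterate or Poisson equation. Markovian noise is only evaluated at a frozen point.

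**Convergence Guarantees.** We recover the main theorem of Wang and Zheng for every norm, with constants independent of the number of agents. For step size $\alpha$, the noise term improves from $\alpha\log^2(1/\alpha)$ to $\alpha$.

**Compressed Communication.** Replacing one lemma gives the rate of C-DLMSA. For general norms we divide the published consensus step size by a norm-equivalence constant. A counterexample shows that the unmodified choice can fail.

### 1.2 Related Work

**Stochastic Approximation in Arbitrary Norms.** The envelope method is due to [Chen et al., 2020]. The simplest alternative we know is [Chandak, 2026], which treats one agent with martingale noise using the noise averaging of [Bravo and Cominetti, 2024]. Like Chandak, we pass to a Euclidean norm to compute a variance. Noise averaging evaluates the noise along the moving iterate, so Markovian data call for a further decoupling step. The usual choices are a delay [Srikant and Ying, 2019] and a Poisson equation [Blaser and Zhang, 2024]. The Poisson equation also gives single-agent bounds without logarithms [Haque and Maguluri, 2024]. Our use of a running maximum is a compact form of the boundedness inductions in [Mitra, 2024; Chandak, 2026].

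**Block Arguments.** Comparing SA with its mean dynamics over fixed time windows is the classical ODE method [Borkar and Meyn, 2000]. The closest finite-time arguments are [Wang et al., 2019] and [Qian et al., 2024]. Both freeze the iterate over a block and insert the expansion into a smooth Lyapunov function. We keep the total step size of a block constant, and bound the freezing error by the current error plus the summed noise. This makes smoothness unnecessary.

**Decentralized Methods.** Earlier rates for distributed Markovian SA include [Khodadadian et al., 2022; Zeng et al., 2022]. Our consensus estimate is the standard unrolling argument, as in [Nedić and Ozdaglar, 2009]. The compressed gossip step, and the idea of tracking disagreement and compression error together, come from [Koloskova et al., 2019].

## 2 Preliminaries

### 2.1 Single-Agent Case

We first describe the idea informally. Take $h/\alpha$ steps of size $\alpha$ from a point $x$ at distance $\Delta$ from the solution. If every operator were evaluated at $x$, the result would be $(1-h)x+h\mathcal H(x)$ plus noise of size $\mathcal O(\sqrt\alpha)$. For a $\rho$-contraction in any norm, this step reduces the error by $(1-\rho)h\Delta$.

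During the block the iterate moves only $\mathcal O(h\Delta+\sqrt\alpha)$, so freezing it costs $\mathcal O(h^2\Delta+\sqrt\alpha)$. For a small constant $h$, the gain absorbs the $h^2\Delta$ term. Each block therefore shrinks the error by a constant factor and adds $\mathcal O(\sqrt\alpha)$.

### 2.2 Assumptions

The assumptions and their numbering follow [Wang and Zheng, 2024]. Let $\|\cdot\|_c$ be any norm on $\mathbb R^d$. Fix an inner-product norm $\|\cdot\|_2$ and $\kappa\ge1$ such that $\|x\|_2\le\|x\|_c\le\kappa\|x\|_2$.

**Assumption 1.** *For some $\rho\in(0,1)$ and $A_1,B_1>0$, and all $i,x,y,\xi$,*

$$\|\mathcal H_i(x)-\mathcal H_i(y)\|_c\le\rho\|x-y\|_c,\quad \|\mathcal H_i(x,\xi)-\mathcal H_i(y,\xi)\|_c\le A_1\|x-y\|_c,\quad \|\mathcal H_i(0,\xi)\|_c\le B_1.$$

Thus (1) has a unique solution $x_*$, and $\|x_*\|_c\le B_1/(1-\rho)$.

**Assumption 2.** *The gossip matrix $M$ is symmetric, doubly stochastic and supported on the network. On vectors with zero sum, its spectral radius is $1-\delta$, where $\delta\in(0,1]$.*

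## 3 Decentralized Local Markovian Stochastic Approximation

All agents start at the same point $x_0$. Define

$$g_{k,i}=\mathcal H_i(x_{k,i},\xi_{k,i})-x_{k,i}+\boldsymbol\omega_{k,i},$$

where $\boldsymbol\omega_{k,i}$ is additive noise. Write $X_k=(x_{k,i})_i$ and $G_k=(g_{k,i})_i$. Matrices act on the agent index, and a bar denotes the average over agents.

### 3.1 DLMSA

Let $K\ge1$ be the communication interval and put $Y_{k+1}=X_k+\alpha G_k$. DLMSA sets $X_{k+1}=MY_{k+1}$ if $K$ divides $k+1$, and $X_{k+1}=Y_{k+1}$ otherwise.

### 3.2 C-DLMSA

Let $L=I-M$, and let a compressor $\mathcal Q$ act on each agent separately. Starting from $\widehat X_0=0$, C-DLMSA replaces the communication step by

$$\widehat X_{k+1}=\widehat X_k+\mathcal Q[Y_{k+1}-\widehat X_k],\qquad X_{k+1}=Y_{k+1}-\eta L\widehat X_{k+1}.$$

At all other steps $\widehat X$ is unchanged.

Both algorithms satisfy

$$\bar x_{k+1}=\bar x_k+\alpha\bar g_k.\tag{2}$$

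## 4 Main Results

Let $\mathcal F_k$ be generated by all iterates up to time $k$ and all samples and noises before time $k$.

**Assumption 3.** *For some $A_2,B_2>0$ and all $k,i$, we have $\mathbb E[\boldsymbol\omega_{k,i}\mid\mathcal F_k]=0$ and $\|\boldsymbol\omega_{k,i}\|_c\le A_2\|x_{k,i}\|_c+B_2$.*

**Assumption 4.** *Each $(\xi_{k,i})_k$ is a Markov chain with kernel $P_i$ and stationary law $\mu_i$. For some $\zeta>0$ and $\sigma\in(0,1)$,*

$$\psi(\ell):=\max_{i,\xi}\|P_i^\ell(\xi,\cdot)-\mu_i\|_{\rm TV}\le\zeta\sigma^\ell.$$

As usual, the Markov property refers to the history of the algorithm: for $k\ge j$, the law of $\xi_{k,i}$ given $\mathcal F_j$ and $\xi_{j,i}$ is $P_i^{k-j}(\xi_{j,i},\cdot)$. The agents need not be independent. Set

$$\tau_\alpha=\min\{\ell\ge1:\psi(\ell)\le\alpha\},\qquad \theta=1+\sum_{1\le\ell\le1/\alpha}\psi(\ell).$$

Since $\psi$ is nonincreasing and at most $1$,

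$$\theta\le\tau_\alpha+1\le2\tau_\alpha\qquad\text{and}\qquad\theta\le1+\frac{\zeta}{1-\sigma}.\tag{3}$$

We use the constants

$$\gamma=1-\rho,\quad A=1+A_1+A_2,\quad b=\|x_*\|_c+B_1+B_2,\quad \Delta_0=\|x_0-x_*\|_c,\quad C=\frac{257\kappa A^2}{\gamma^2}.$$

Given $\phi$ and $T>2\tau_\alpha$, the output $x^{\rm out}$ is the average of $\bar x_{2\tau_\alpha},\dots,\bar x_T$ with weights proportional to $(1-\phi\alpha/4)^{-k}$.

### 4.1 Finite-Time Convergence Rate of DLMSA

**Theorem 1.** *Run DLMSA under Assumptions 1–4, with*

$$\varepsilon:=\sqrt{\alpha\theta}+\frac{\alpha K}{\delta}\le\frac1{2C}.$$

*Then for every $t\ge0$,*

$$\Big(\frac1n\sum_{i=1}^n\mathbb E\|x_{t,i}-x_*\|_c^2\Big)^{1/2}\le e^{-\gamma\alpha t/2}\Delta_0+2C(b+\Delta_0)\varepsilon.\tag{4}$$

*Moreover, for every $\phi\in(0,\gamma]$ and $T>2\tau_\alpha$,*

$$\mathbb E\|x^{\rm out}-x_*\|_c^2\le\frac{8\Delta_0^2}{\phi\alpha}\Big(1-\frac{\phi\alpha}4\Big)^T+8C^2(b+\Delta_0)^2\varepsilon^2.\tag{5}$$

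The proof is in Appendix A.

**Remark 1 (Recovery of the original theorem):** Theorem 1 of [Wang and Zheng, 2024] asserts the bound

$$\mathcal O\Big(\frac1\alpha\Big(1-\frac{\phi\alpha}4\Big)^{T-2\tau_\alpha+1}+\alpha\tau_\alpha^2+\frac{\alpha^2K^2}{\delta^2}\Big)\tag{6}$$

for some constants independent of $\alpha,\delta,\tau_\alpha,n,T,K$. Two of its four step-size conditions are

$$\alpha\le\frac{\phi}{8\Lambda\tau_\alpha^2},\qquad \alpha\le\frac{\delta}{32K}\sqrt{\frac{\phi}{\Lambda(\tau_\alpha+1)}},$$

where $\Lambda$ denotes their product of constants $\digamma A^2\kappa\nu$. Take any $\Lambda\ge2C^2$ and $\phi\in(0,\gamma]$. By (3), these two conditions give $\varepsilon\le\frac{17}{32}\Lambda^{-1/2}\le1/(2C)$. Since $\varepsilon^2\le4\alpha\tau_\alpha+2\alpha^2K^2/\delta^2$, (5) implies (6). The second bound in (3) improves the noise term to $\mathcal O(\alpha)$.

**Remark 2 (Conventions):** The original bound is printed without an expectation, but must be read in mean square. Indeed, for one agent with $\mathcal H_1\equiv0$ and fair $\pm1$ noise, all signs up to time $T$ are positive with positive probability. We also take $\tau_\alpha\ge1$, so that the noise term in (6) cannot vanish. For $\alpha<1/2$ this is automatic unless the chain has only one state.

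**Remark 3 (Constants):** Wang and Zheng defer the values of their constants to appendices that are absent from the proceedings version and were not available to us. We therefore make no numerical comparison, and we rely on their own description of their method. Our constants are not optimized in $\rho$ or $d$, which (6) does not track. For $\ell_\infty$ we have $\kappa^2=d$, whereas the single-agent bounds of [Chen et al., 2021] scale with $\log d$.

### 4.2 Finite-Time Convergence Rate of C-DLMSA

**Assumption 5.** *For some $\omega\in(0,1]$ and all $x$, we have $\mathbb E\|\mathcal Q[x]-x\|_c^2\le(1-\omega)\|x\|_c^2$, where each call to $\mathcal Q$ uses fresh randomness.*

Let $n\ge2$, and let $\beta\in[\delta,2]$ be the largest eigenvalue of $L$.

**Theorem 2.** *Run C-DLMSA under Assumptions 1–5, with*

$$0<\eta\le\frac{\delta\omega}{7\kappa\beta^2},\qquad \varepsilon':=\sqrt{\alpha\theta}+\frac{4\alpha K}{\eta\delta}\le\frac1{2C}.$$

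*Then (4) and (5) hold with $\varepsilon'$ in place of $\varepsilon$ and $\Delta_0+C\|x_0\|_c$ in place of $\Delta_0$.*

The proof is in Appendix B.

**Remark 4 (Comparison with the original rate):** Theorem 2 of [Wang and Zheng, 2024] uses

$$\eta_0=\frac{\delta\omega^3}{64\beta^2+12\beta^2\omega^2+2\delta^2\omega^2}$$

and asserts (6) with last term $\alpha^2K^2/(\delta^4\omega^6)$. Its step-size conditions imply ours as in Remark 1, on taking its constant $\mathcal C(\eta,\delta,\beta,\omega)$ to be $4/(\eta\delta)$. Also $\eta_0\delta\ge\delta^2\omega^3/306$. Theorem 2 therefore gives the asserted rate in two cases:

- with $\eta=\eta_0$ whenever $\kappa\omega^2\le9$, which includes every inner-product norm;
- with $\eta=\eta_0/\kappa$ for every norm.

Our largest admissible $\eta$ improves $\omega^6$ to $\omega^2$.

We do not obtain the compressed result with $\eta=\eta_0$ for every norm. That statement is false, as we prove in Appendix C.

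**Proposition 1.** *There is an instance satisfying Assumptions 1–5, with the $\ell_\infty$ norm, $K=1$ and $\omega=3/4$, on which C-DLMSA with $\eta=\eta_0$ has*

$$\liminf_{T\to\infty}\|x^{\rm out}-x_*\|_\infty\ge\tfrac16$$

*for every sufficiently small rational $\alpha>0$.*

## 5 Conclusion

We derived the finite-time rate of DLMSA by treating a long block of updates as one damped fixed-point step. The network enters only through preservation of the average and a bound on disagreement, so the same argument applies to C-DLMSA. A natural next step is to obtain logarithmic dependence on the dimension for $\ell_\infty$ by an equally short proof.

## A Proof of Theorem 1

For a random tuple $U=(u_1,\dots,u_n)$, define the norms

$$\|U\|=\Big(\frac1n\sum_i\mathbb E\|u_i\|_c^2\Big)^{1/2},\qquad |U|=\Big(\frac1n\sum_i\mathbb E\|u_i\|_2^2\Big)^{1/2}.$$

We identify a single vector with the constant tuple. Then $|U|\le\|U\|\le\kappa|U|$ and $\|\bar u\|\le\|U\|$.

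Fix a horizon $T$; all times below are at most $T$. Put

$$\Delta_k=\|\bar x_k-x_*\|,\qquad R=b+\max_{k\le T}\|X_k-x_*\|.$$

Assumptions 1 and 3 bound both $\|g_{k,i}\|_c$ and $\|\boldsymbol\omega_{k,i}\|_c$ by $A(\|x_{k,i}-x_*\|_c+b)$. Hence $R$ is finite, $\|G_k\|\le AR$, and $\|\bar{\boldsymbol\omega}_k\|\le AR$.

**Lemma 1 (Consensus).** *For DLMSA, $\|X_t-\bar x_t\|\le\kappa AR\,\alpha K/\delta$.*

*Proof.* The agents agree at time $0$. By time $t$, the increment $\alpha G_{t-1-j}$ has been multiplied by $M$ at least $\lfloor j/K\rfloor$ times. Each multiplication shrinks its zero-sum part by a factor $1-\delta$ in $|\cdot|$. Therefore

$$|X_t-\bar x_t|\le\alpha AR\sum_{j\ge0}(1-\delta)^{\lfloor j/K\rfloor}=AR\,\alpha K/\delta.\qquad\square$$

**Lemma 2 (Noise at a frozen point).** *If $0\le\alpha(t-s)\le1$, then*

$$N_{s,t}:=\frac\alpha n\sum_{k=s}^{t-1}\sum_{i=1}^n\big(\mathcal H_i(\bar x_s,\xi_{k,i})-\mathcal H_i(\bar x_s)+\boldsymbol\omega_{k,i}\big)$$

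*satisfies $\|N_{s,t}\|\le\nu:=4\kappa AR\sqrt{\alpha\theta}$.*

*Proof.* Fix $i$ and let $u_k=\mathcal H_i(\bar x_s,\xi_{k,i})-\mathcal H_i(\bar x_s)$. The $\mathcal F_s$-measurable variable $B=A_1\|\bar x_s\|_c+B_1$ bounds $\|\mathcal H_i(\bar x_s,\cdot)\|_2$, and $\mathbb EB^2\le A^2R^2$. For $s\le j<k$, the Markov property gives

$$\|u_j\|_2\le2B,\qquad \big\|\mathbb E[u_k\mid\mathcal F_j,\xi_{j,i}]\big\|_2\le2B\,\psi(k-j).$$

Thus $\mathbb E\langle u_j,u_k\rangle\le4A^2R^2\psi(k-j)$. The martingale differences $\bar{\boldsymbol\omega}_k$ are orthogonal. Expanding the squares gives

$$\Big|\sum_{k=s}^{t-1}u_k\Big|^2\le8A^2R^2\theta(t-s),\qquad \Big|\sum_{k=s}^{t-1}\bar{\boldsymbol\omega}_k\Big|^2\le A^2R^2(t-s).$$

The triangle inequality over the agents yields $|N_{s,t}|\le(\sqrt8+1)AR\sqrt{\alpha\theta}$, and $\sqrt8+1<4$. $\square$

**Lemma 3 (One block).** *Suppose $0\le h:=\alpha(t-s)\le h_0:=\gamma/(8A)$, and let $D=\max_{s\le k\le t}\|X_k-\bar x_k\|$. Then*

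$$\Delta_t\le(1-\gamma h/2)\Delta_s+2\nu+D.$$

*Proof.* For $s\le k\le t$, define $r_k$ by

$$\bar x_k=\bar x_s+\alpha(k-s)\big(\mathcal H(\bar x_s)-\bar x_s\big)+r_k,\tag{7}$$

and let $r=\max_k\|r_k\|$. Since $\mathcal H(x_*)=x_*$, we have $\|\mathcal H(\bar x_s)-\bar x_s\|\le2\Delta_s$. So throughout the block,

$$\|X_k-\bar x_s\|\le D+2h\Delta_s+r.$$

The map $F_i(x,\xi)=\mathcal H_i(x,\xi)-x$ is $A$-Lipschitz in $x$. Summing (2) gives

$$r_k=N_{s,k}+\frac\alpha n\sum_{j=s}^{k-1}\sum_{i=1}^n\big(F_i(x_{j,i},\xi_{j,i})-F_i(\bar x_s,\xi_{j,i})\big).$$

Hence $r\le\nu+Ah(D+2h\Delta_s+r)$. As $Ah\le\gamma/8\le1/2$, this implies

$$r\le2\nu+D+\gamma h\Delta_s/2.$$

Finally, (7) at $k=t$ reads

$$\bar x_t-x_*=(1-h)(\bar x_s-x_*)+h\big(\mathcal H(\bar x_s)-\mathcal H(x_*)\big)+r_t,$$

so $\Delta_t\le(1-\gamma h)\Delta_s+r$. $\square$

**Proof of Theorem 1.** Let $m=\lfloor h_0/\alpha\rfloor$. Since $\alpha\le\varepsilon\le h_0$, we have $\alpha m\ge h_0/2$. Cut $[0,t]$ into blocks of length $m$, allowing the first to be shorter.

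By Lemmas 1 and 3, each block multiplies the error by at most $1-\gamma h/2\le e^{-\gamma h/2}$ and adds at most $8\kappa AR\varepsilon$. For a full block the factor is at most $1-\gamma h_0/4$. Summing the geometric series,

$$\Delta_t\le e^{-\gamma\alpha t/2}\Delta_0+\frac4{\gamma h_0}\,8\kappa AR\varepsilon=e^{-\gamma\alpha t/2}\Delta_0+\frac{256\kappa A^2}{\gamma^2}\,\varepsilon R.$$

Adding Lemma 1 gives

$$\|X_t-x_*\|\le e^{-\gamma\alpha t/2}\Delta_0+C\varepsilon R.\tag{8}$$

Maximizing over $t\le T$ shows $R\le b+\Delta_0+R/2$, so $R\le2(b+\Delta_0)$. Since $T$ was arbitrary, (8) proves (4).

For (5), let $q=1-\phi\alpha/4$. Then $e^{-\gamma\alpha}\le1-\gamma\alpha/2\le q^2$, so (4) gives

$$\Delta_k^2\le2q^{2k}\Delta_0^2+8C^2(b+\Delta_0)^2\varepsilon^2.$$

The weights $q^{-k}$ sum to at least $q^{-T}$. The weighted average of $q^{2k}$ is therefore at most $q^T\sum_{k\ge0}q^k=4q^T/(\phi\alpha)$. Convexity of $\|\cdot\|_c^2$ now gives (5). $\square$

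## B Proof of Theorem 2

Lemmas 2 and 3 use the communication rule only through (2), so they remain valid. The quantity $R$ is still finite by Assumption 5. We replace Lemma 1 as follows.

**Lemma 4.** *Under the hypotheses of Theorem 2,*

$$\|X_t-\bar x_t\|\le e^{-\alpha t}\|x_0\|_c+4\kappa AR\,\frac{\alpha K}{\eta\delta}.$$

*Proof.* Let $X,\widehat X$ be the values at time $jK$, and $Y,X^+,\widehat X^+$ those at time $(j+1)K$. Then $\|Y-X\|\le u:=\alpha KAR$. By Assumption 5, $Z=Y-\widehat X^+$ satisfies $\|Z\|\le(1-\omega/2)\|Y-\widehat X\|$. The update gives

$$X^+=(I-\eta L)Y+\eta LZ,\qquad X^+-\widehat X^+=Z+\eta LZ-\eta LY.$$

The nonzero eigenvalues of $L$ lie in $[\delta,\beta]$, and $\eta\beta\le1$. Hence

$$|X^+-\bar x^+|\le(1-\eta\delta)|Y-\bar y|+\eta\beta\|Z\|,$$

$$\|X^+-\widehat X^+\|\le\kappa\eta\beta|Y-\bar y|+(1+\kappa\eta\beta)\|Z\|.$$

Put $\lambda=\delta/(2\kappa\beta)\le1/(2\kappa)$ and $v_j=|X-\bar x|+\lambda\|X-\widehat X\|$. Add $\lambda$ times the second inequality to the first. The bound on $\eta$ gives

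$$v_{j+1}\le(1-\eta\delta/2)|Y-\bar y|+\lambda(1+3\omega/7)\|Z\|\le(1-\eta\delta/2)(v_j+3u/2),$$

where we used $(1+3\omega/7)(1-\omega/2)\le1-\omega/14\le1-\eta\delta/2$. Therefore

$$v_j\le(1-\eta\delta/2)^j\frac{\|x_0\|_c}{2\kappa}+\frac{3u}{\eta\delta}.$$

For $j=\lfloor t/K\rfloor$ we have $\|X_t-\bar x_t\|\le\kappa(v_j+u)$. Since $\alpha K\le\eta\delta/2\le1/14$, we also have $(1-\eta\delta/2)^j\le e^{-\alpha Kj}\le2e^{-\alpha t}$. The claim follows. $\square$

**Proof of Theorem 2.** Repeat the derivation of (8) using Lemma 4. A block starting at $s$ now adds a further $e^{-\alpha s}\|x_0\|_c$. By time $t$, this term has shrunk to at most $2e^{-\alpha s/2}e^{-\gamma\alpha t/2}\|x_0\|_c$.

The sum of $e^{-\alpha s/2}$ over the block starts is at most $2+4/h_0$. The final application of Lemma 4 adds $e^{-\alpha t}\|x_0\|_c$. Since $2(2+4/h_0)+1\le C$, (8) holds with $\varepsilon'$ and $\Delta_0+C\|x_0\|_c$. The rest of the proof is unchanged. $\square$

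## C Proof of Proposition 1

Neither theorem depends on this appendix.

**The network.** There are connected $6$-regular graphs of arbitrarily large girth whose adjacency eigenvalues, other than $\pm6$, have modulus at most $2\sqrt5$ [Lubotzky et al., 1988]. Take $M=I/2+\mathrm{Adj}/12$. Then $1/8\le\delta\le\beta\le1$ and $\eta=\eta_0\in[10^{-4},1/8]$. Define

$$W=I-\eta L,\qquad\Gamma_1=I+\eta L,\qquad\Gamma_{j+2}=-\eta^2L^2W^j\quad(j\ge0).$$

On the $6$-regular tree, choose a height function $\chi$ such that each vertex has one neighbor one level below it and five neighbors one level above it. Then $e^{\mathrm is\chi}$ is an eigenfunction of $L$ of modulus one, with eigenvalue $z=(1-\cos s)/2-\mathrm i(\sin s)/3$. For $j\ge1$, take $s=j^{-1/2}$. Every absolute row sum of $L^2W^j$ is then at least

$$|z|^2|1-\eta z|^j\ge\frac{\sin^2s}{9}\Big(1-\frac{\eta s^2}4\Big)^j\ge\frac1{20j}.$$

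The finite graph has the same row sums when its girth exceeds $2j+5$. The harmonic series diverges, while $LW^j$ decays geometrically on any fixed graph. We can therefore fix a graph and then an integer $J$ such that, for every $i$,

$$\sum_{j\le J}\sum_l|\Gamma_j(i,l)|\ge4,\qquad\sum_{j>J}\sum_l|\Gamma_j(i,l)|\le1.\tag{9}$$

**The operators.** Use $nJ$ *signal* coordinates, indexed by an agent $i$ and a residue $p$ modulo $J$. Add three coordinates called *clock*, *label* and *readout*. Let $\pi(x)$ be the largest modulus of a signal coordinate of $x$.

Let $\mathcal H_i(x,\xi)$ have signals $0$, clock $2^J$, label $a_i$ and readout $\pi(x)/2$. This is a $1/2$-contraction in $\ell_\infty$, and $x_*$ has readout $0$. The samples are independent coin flips, and there is no additive noise. Let $x_0$ have clock $2^J$ and all other coordinates $0$.

Since $W$ is invertible, we can choose $a\in\mathbb R^n$ outside countably many hyperplanes so that $(W^ka)_i$ is never a rational multiple of $(W^ka)_l$ for $i\ne l$.

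**The compressor.** Write $V_k=Y_{k+1}-\widehat X_k$ for its input and $Z_k=V_k-\mathcal Q[V_k]$ for its error. Then

$$X_{k+1}=WY_{k+1}+\eta LZ_k,\qquad V_{k+1}=Y_{k+2}-Y_{k+1}+Z_k.$$

We first prescribe $Z_k$, independently of $\alpha$, and then realize it by a compressor.

- In the clock coordinate, let $Z_{k,i}=2^{J-k-1}$. Then $V_{k,i}=2^{J-k}$.
- In the label and readout coordinates, let $Z_k=0$. The label of $V_k$ is then $\alpha(1-\alpha)^kW^ka$.
- In signal coordinate $(i,p)$, let $Z$ be $J$-periodic, with $Z_{k-j,l}=\operatorname{sign}\Gamma_j(i,l)$ for $k\equiv p$ and $1\le j\le J$.

In signal coordinate $(i,p)$ we have

$$X_k=\sum_{j=0}^{k-1}(1-\alpha)^jW^j\eta LZ_{k-1-j},\qquad V_k=(1-\alpha)(X_k-X_{k-1})+Z_{k-1}.\tag{10}$$

Because $W^jL$ decays geometrically, $V_k$ converges to $\sum_{j=1}^k\Gamma_jZ_{k-j}$ as $\alpha\to0$, uniformly in $k$. By (9), the $i$-th entry of this limit is at least $3$ when $k\ge J$ and $k\equiv p$. For small $\alpha$, the corresponding entry of $V_k$ is thus at least $2$.

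Using the clock for $k<J$, we get $\|V_{k,i}\|_\infty\ge2$ for all $k,i$. Hence $\|Z_{k,i}\|_\infty\le\frac12\|V_{k,i}\|_\infty$. Across all small rational $\alpha$, the clock and label of $V_{k,i}$ determine $k$ and $i$. We may therefore define $\mathcal Q[V_{k,i}]=V_{k,i}-Z_{k,i}$ on all these vectors, and $\mathcal Q[v]=v$ elsewhere. This compressor satisfies Assumption 5 with $\omega=3/4$ and produces the prescribed trajectories.

**The error.** For $k\ge J$, an entry of $V_k$ that is at least $2$ in (10) forces $\pi(x_{k,i})+\pi(x_{k-1,i})\ge1$, and this holds for every $i$. By (2), the readout $o_k$ of $\bar x_k$ satisfies

$$o_{k+1}\ge(1-\alpha)^2o_{k-1}+\alpha(1-\alpha)/2.$$

Thus $\liminf_k o_k\ge(1-\alpha)/(4-2\alpha)\ge1/6$ for $\alpha\le1/2$. The weighted average $x^{\rm out}$ inherits this lower bound. $\square$
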